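# Energy as a safeguard for Anderson acceleration of gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson acceleration (AA) of gradient descent can cycle on smooth strongly convex functions, and is therefore usually run with an acceptance test. Liu, He and Tian proposed to apply AA with window $m$, once every $q$ steps, to the energy adaptive gradient method (AEGD). We show that this combination can safeguard itself: the decay of the energy adds a Levenberg–Marquardt shift to the curvature seen by the mixing step. With a scalar energy, $q>m$, a small base step size and a large energy constant, the method converges on every smooth strongly convex function, although no step is ever tested. Its asymptotic rate is bounded away from one independently of the step size. For $m=1$ no regularization is needed, and our conditions on the step size and the energy constant are sharp up to absolute constants. Convergence can fail without the energy, with $q=m$, or with an element-wise energy.

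## 1. Introduction

This paper studies the global behavior of Anderson acceleration for the problem
$$
\min_{x\in\mathbb R^n} f(x),\qquad f\in\mathcal F_{\mu,L},
$$
where $\mathcal F_{\mu,L}$ is the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. We write $\kappa=L/\mu$, and denote the minimizer by $x^*$ and the minimum by $f^*$.

AEGD [8] is a variant of gradient descent (GD) built on the function $F=\sqrt{f+c}$, where $f^*+c>0$. Starting from $r_0=F(x_0)$, it sets
$$
v_k=\nabla F(x_k),\qquad r_{k+1}=\frac{r_k}{1+2\eta\|v_k\|^2},\qquad x_{k+1}=x_k-2\eta r_{k+1}v_k. \tag{1.1}
$$
This is the version with a scalar energy $r_k$. The element-wise version keeps one energy per coordinate. For small $\eta$ the energy tracks $F(x_k)$, and this keeps the effective step size away from zero.

Liu, He and Tian [7] combined AEGD with Anderson mixing [1], applied every $q$ steps, and called the result AA-AEGD($m,q$). They motivate it by observing that a convergent AEGD sequence is asymptotically a fixed-point iteration, and they support it by experiments. They prove no convergence theorem for it.

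A mixing step moves $x_k$ but leaves the energy where it was, so it destroys the relation $r_k\approx F(x_k)$. We ask: *what does this discrepancy do to the later mixing steps?* It turns out to act as a feedback. After a bad extrapolation $F(x_k)$ exceeds $r_k$, and the next extrapolation is damped according to the excess. Our contributions are as follows.

- We identify the damping exactly, as a shift of the secant matrix (Proposition 3.1).
- We prove that AA-AEGD($m,q$) with a scalar energy and $q>m$ converges on all of $\mathcal F_{\mu,L}$, for every $\kappa$, with no acceptance test or line search. We give an iteration bound and an asymptotic rate (Theorems 3.2 and 3.3).
- We show that the same scheme without the energy can cycle, as can the scheme with $q=m$, and that the iteration bound has the right order (Theorem 4.1).
- We show that, for $m=1$, the conditions $q\eta L\lesssim1/\kappa$ and $f^*+c\gtrsim\sqrt\kappa\,(f(x_0)-f^*)$ are sharp, and that the element-wise method has no such guarantee (Theorem 4.2).

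### 1.1. Related work

Local convergence of AA was proved by Toth and Kelley [13], and the gain of the mixing step was introduced by Evans, Pollock, Rebholz and Xiao [4]. Feng, Laiu and Strohmer [5] give a local analysis of periodic mixing for a fixed map and relate it to the Newton–GMRES method.

Globally, Mai and Johansson [9] showed that AA-GD with $m=1$ can approach a four-cycle. We reuse their function in Theorem 4.1. Quartz, Liu and De Sterck [11] settled the question for ordinary AA applied to contractions. For $m=1$, global convergence holds when the Lipschitz constant is below $(3+2\sqrt5)/11$ and can fail above it. For optimally tuned GD this means $\kappa<3+\sqrt5$. For $m\ge2$, no Lipschitz bound suffices.

The guarantees we know for arbitrary $\kappa$ intervene in the mixing. They test the residual or the objective and fall back on a safe step [2, 6, 9, 10, 15], require nonnegative weights [3], or damp and adaptively regularize the update [14]. Here, for $m=1$, the mixing step is the ordinary one, and convergence comes from the sequence being accelerated. For $m\ge2$ we use a scaled Tikhonov term in the spirit of [6, 12]. Theorem 4.1 shows that this term alone does not give convergence.

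### 1.2. Organization

Section 2 recalls the algorithm. Section 3 contains the convergence results and Section 4 the counterexamples. Section 5 concludes. The proofs are in the appendices.

## 2. Review of AA-AEGD

We eliminate the constraint that the mixing weights sum to one, and write the method as follows.

> **Algorithm 1.** AA-AEGD($m,q$) with scalar energy.
>
> **Input:** $x_0$, $c$, $\eta>0$, integers $q\ge m\ge1$, $\beta\in(0,1]$, $\theta\in[0,1]$. Set $r_0=F(x_0)$.
>
> For $k=0,1,2,\dots$:
>
> 1. Compute $v_k$ and $r_{k+1}$ by (1.1), and set $R_k=-2\eta r_{k+1}v_k$.
> 2. (*Plain step.*) If $k$ is not a positive multiple of $q$, set $x_{k+1}=x_k+R_k$.
> 3. (*Mixing step.*) Otherwise let $U_k$ and $S_k$ have columns $R_k-R_{k-i}$ and $x_k-x_{k-i}$, $1\le i\le m$. Let $\alpha^k$ be the least-norm minimizer of $\|R_k-U_k\alpha\|^2+\theta\|U_k\|_F^2\|\alpha\|^2$, and set
> $$x_{k+1}=x_k-S_k\alpha^k+\beta(R_k-U_k\alpha^k).$$

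Replacing $R_k$ by $-\eta\nabla f(x_k)$ gives AA-GD($m,q$). The algorithm in [7] is stated with the element-wise energy
$$
r_{0,i}=F(x_0),\qquad r_{k+1,i}=\frac{r_{k,i}}{1+2\eta v_{k,i}^2},\qquad R_{k,i}=-2\eta r_{k+1,i}v_{k,i}. \tag{2.1}
$$
The experiments there use $q=m$, and a fixed regularization weight in place of $\theta\|U_k\|_F^2$.

The $l$-th *cycle* consists of the indices $(l-1)q+1,\dots,lq$, with $0$ added to the first cycle. The condition $q>m$ says that each window lies within one cycle.

We set $F^*=F(x^*)$ and $w=2\|\nabla F\|^2=\|\nabla f\|^2/(2F^2)$. The values of $f,\nabla f,F,w$ at $x_k$ are written $f_k,g_k,F_k,w_k$. Then
$$
R_k=-\eta_kg_k,\qquad \eta_k=\eta\frac{r_{k+1}}{F_k},\qquad r_{k+1}=\frac{r_k}{1+\eta w_k}.
$$
The standard inequalities $2\mu(f-f^*)\le\|\nabla f\|^2\le2L(f-f^*)$ give
$$
\mu\frac{F-F^*}{F}\le\mu\frac{f-f^*}{F^2}\le w\le L\frac{f-f^*}{F^2}\le L\min\Big\{1,\ 2\frac{F-F^*}{F}\Big\}. \tag{2.2}
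$$
Constants in $O(\cdot)$ are absolute throughout.

## 3. Global convergence of AA-AEGD

### 3.1. The shift induced by the energy

The mixing step infers curvature from differences of residuals. When the step size varies, it reads that variation as curvature too.

**Proposition 3.1** (Shifted secant equation). *Let $f\in\mathcal F_{\mu,L}$, $x_j=x_{j-1}+R_{j-1}$ and $\eta_{j-1}L\le3/8$. There is a symmetric matrix $H_j$ with spectrum in $[\mu,L]$ such that $g_j-g_{j-1}=H_jR_{j-1}$ and*
$$
R_{j-1}-R_j=\eta_j(H_j+\sigma_jI)R_{j-1},\qquad \sigma_j:=\frac1{\eta_j}-\frac1{\eta_{j-1}}. \tag{3.1}
$$
*Moreover,*
$$
\sigma_j=\frac{w_jF_j}{r_j}-b_j,\qquad 0\le b_j\le3w_j,\qquad b_j=w_j\big(1+O(\eta_{j-1}L)\big). \tag{3.2}
$$

See Appendix A for the proof. In one dimension, with $m=1$, $\theta=0$ and $q\ge2$, identity (3.1) shows that the mixing step is exactly
$$
x_{k+1}=x_k-\frac{g_k}{H_k+\sigma_k} \tag{3.3}
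$$
whenever the denominator is nonzero. For GD the shift is zero and this is an undamped secant step. For AEGD,
$$
\sigma_k\approx w_k\,\frac{F_k-r_k}{r_k},
$$
and the right side contains no factor $\eta$. The shift damps the step when $F_k>r_k$. It lengthens the step when $F_k<r_k$, which is why a condition on $c$ is needed.

### 3.2. Main results

We allow either $m=1$ and $\theta=0$, in which case we put $M=1$, or any $m\ge1$ and $0<\theta\le1$, in which case we put $M=\theta^{-1/2}$.

**Theorem 3.2** (Global convergence). *There is an absolute constant $\gamma_0>0$ with the following property. Let $f\in\mathcal F_{\mu,L}$, $x_0\in\mathbb R^n$ and $q>m$, and suppose that*
$$
f^*+c\ge\sqrt\kappa\,\big(f(x_0)-f^*\big), \tag{3.4}
$$
$$
q\eta L\le\frac{\gamma_0}{M^2\kappa}. \tag{3.5}
$$
*Then the iterates of Algorithm 1 satisfy*
$$
F(x_k)-F^*\le206\,M^2\kappa\,r_k\qquad\text{for all }k, \tag{3.6}
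$$
*and $x_k\to x^*$. For each $\varepsilon\in(0,1]$, we have $f(x_k)-f^*<\varepsilon(f^*+c)$ for some*
$$
k\le1+\frac4{\eta\mu\varepsilon}\log\frac{1000M^2\kappa}{\varepsilon}. \tag{3.7}
$$

The proof is in Appendix B. The objective need not decrease along the iterates. Its role is taken by (3.6), which says that the energy cannot run out before the optimality gap does. Both conditions are one-sided, and for $f\ge0$ any $c\ge\sqrt\kappa f(x_0)$ satisfies (3.4).

The small step size required by (3.5) does not slow the final phase. At a mixing index $k$, let $\delta_k=\|R_k-U_k\alpha^k\|/\|R_k\|\le1$ be the gain.

**Theorem 3.3** (Asymptotic rate). *In the setting of Theorem 3.2, suppose that $f$ is $C^2$ near $x^*$ and that no iterate equals $x^*$. Let $\kappa_*$ be the condition number of $\nabla^2f(x^*)$. Then $r^*=\lim r_k>0$. With $\eta^*=\eta r^*/F^*$, as $k\to\infty$ through the mixing indices,*
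$$
\|g_{k+1}\|/\|g_k\|\le\delta_k(1-\beta\eta^*\mu)+o(1), \tag{3.8}
$$
*and*
$$
\limsup\frac{\|g_{k+1}\|}{\|g_{k+1-q}\|}\le
\begin{cases}\dfrac{\kappa_*-1}{\kappa_*+1},& m=1,\ \theta=0,\\[3mm] \Big(1-\dfrac1{4\kappa_*}\Big)^{1/2},&0<\theta\le1.\end{cases} \tag{3.9}
$$

The proof is in Appendix C.

**Remark 3.4.** Estimate (3.8) is the analogue for AA-AEGD of the local estimate for AA-GD in [7, Theorem 3.2]. Here convergence of the iterates is a conclusion rather than an assumption. For $m=1$ and $\theta=0$, one cycle eventually achieves the contraction factor of a GD step tuned optimally to $\nabla^2f(x^*)$, however small $\eta$ is. By contrast, $q$ plain steps multiply the gradient norm by at least $1-\frac32q\eta L$. We do not claim a better rate for $m\ge2$ than for $m=1$.

## 4. Sharpness of the assumptions

### 4.1. Cycling

For $a>0$, let $\varphi_a\in\mathcal F_{\mu,L}$ be the even function on $\mathbb R$ with
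$$
\varphi_a(0)=0,\qquad \varphi_a'(x)=\min\{Lx,\ \mu(x+a)\}\quad(x\ge0).
$$
This is the function of [9] with general parameters.

**Theorem 4.1** (Cycling). *Let $\kappa\ge6$ and $f=\varphi_a$.*

1. *(No energy.) If $q>m$, $q\eta\mu\le1/8$, $\theta\le1/5$ and $x_0=a$, then AA-GD($m,q$) has $|x_k|\ge a/4$ for all $k$.*
2. *(Iteration bound.) Let $m=1$, $\theta=0$, $q\ge2$, and assume (3.5). For $0<\varepsilon\le10^{-4}\kappa^{-1/2}$, take $c=1$, $\mu a^2=32\varepsilon$ and $x_0=a$. Then (3.4) holds, and Algorithm 1 has $f(x_k)-f^*\ge\varepsilon(f^*+c)$ for all*
$$k\le\frac1{144\,\eta\mu\varepsilon}\log\frac1{2880\,\varepsilon}.$$
3. *(Period $q=m$.) Let $q=m\ge1$ and $x_0=a/4$. If $\eta$, $\theta$ and $1/c$ are all sufficiently small, then Algorithm 1 has $|x_{lq}|\ge a/5$ for all $l$.*

The proof is in Appendix D. By parts 1 and 3, Theorem 3.2 needs both the energy and a window that does not reach back across the previous mixing step. By part 2, the bound (3.7) is attained up to an absolute constant as $\varepsilon\to0$.

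### 4.2. Stalling

We say that a run *stalls* if it converges to a point at which $\nabla f\neq0$.

**Theorem 4.2** (Stalling). *Let $m=1$, $\theta=0$ and $q\ge2$.*

1. *(Step size.) There is an absolute constant $C_0$ such that, whenever $C_0/\kappa\le q\eta L\le1/2$, Algorithm 1 stalls for some $f\in\mathcal F_{\mu,L}$ on $\mathbb R$ and some $c,x_0$ satisfying (3.4).*
2. *(Energy constant.) Let $\kappa\ge64$ and $\rho\ge8/\sqrt\kappa$. For every sufficiently small $\eta$, Algorithm 1 stalls for some $f\in\mathcal F_{\mu,L}$ on $\mathbb R$ and some $c,x_0$ with $f(x_0)-f^*=\rho(f^*+c)$.*
3. *(Element-wise energy.) Let $\kappa\ge64$, $n\ge2$ and $\rho>0$. For every sufficiently small $\eta$, the element-wise method (2.1) stalls for some $f\in\mathcal F_{\mu,L}$ on $\mathbb R^n$ and some $c,x_0$ with $f(x_0)-f^*=\rho(f^*+c)$.*

The proof is in Appendix E.

**Remark 4.3.** For the data of part 1, AEGD without mixing converges to $x^*$. Indeed $\eta_kL\le1$, so
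$$
r_k-r_{k+1}=\frac{\eta_k\|g_k\|^2}{2F_k}\le\frac{f_k-f_{k+1}}{F^*}.
$$
By (3.4), $r_k\ge F_0-(f_0-f^*)/F^*>0$, and hence $w_k\to0$. Thus mixing can destroy the convergence of AEGD.

## 5. Conclusion

In AA-AEGD the energy regularizes the extrapolation as well as setting the step size. With a scalar energy and $q>m$, this gives convergence for every condition number with no acceptance test. The guarantee fails for two choices made in [7], the element-wise energy and $q=m$. These are worst-case statements and do not conflict with the experiments reported there. We have not treated nonconvex objectives or a fixed regularization weight. We also do not know whether the element-wise method becomes globally convergent under another initialization of its energies.

## Appendix A. Proof of Proposition 3.1

If $f$ is $C^2$ near the segment $[x_{j-1},x_j]$, let $H_j$ be the average of the Hessian over it. In general, mollify $f$ and take a limit point of these averages. Then
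$$
R_j=-\eta_j(g_{j-1}+H_jR_{j-1})=\frac{\eta_j}{\eta_{j-1}}R_{j-1}-\eta_jH_jR_{j-1},
$$
which is (3.1).

Since $1/\eta_j=F_j(1+\eta w_j)/(\eta r_j)$ and $1/\eta_{j-1}=F_{j-1}/(\eta r_j)$, the first identity in (3.2) holds with
$$
b_j=\frac{F_{j-1}-F_j}{\eta r_j}=\frac{f_{j-1}-f_j}{\eta_{j-1}F_{j-1}(F_{j-1}+F_j)}.
$$
Put $t=\eta_{j-1}L$. Smoothness and convexity give
$$
(1-t/2)\,\eta_{j-1}\|g_{j-1}\|^2\le f_{j-1}-f_j\le\eta_{j-1}\|g_{j-1}\|^2.
$$
Together with $w_{j-1}\le L$ and $g_j=(I-\eta_{j-1}H_j)g_{j-1}$, this yields
$$
(1-2t)F_{j-1}^2\le F_j^2\le F_{j-1}^2,\qquad \|g_j\|\le\|g_{j-1}\|,\qquad \|g_j-g_{j-1}\|\le t\|g_{j-1}\|. \tag{A.1}
$$
Hence $(1-t/2)(1-2t)w_j\le b_j\le(1-t)^{-2}w_j$. As $t\le3/8$, this proves (3.2). ∎

## Appendix B. Proof of Theorem 3.2

We decrease $\gamma_0$ finitely many times below, each time to an absolute constant. By (3.4),
$$
r_k\le r_0\le\Big(1+\frac1{2\sqrt\kappa}\Big)F^*. \tag{B.1}
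$$
Thus $\eta_k\le3\eta/2$, and Proposition 3.1 and (A.1) apply to every plain step. By (A.1), a zero gradient can first appear only at the start of a cycle, and the iterates then stay at $x^*$. We may therefore restrict attention to nonzero gradients.

In Steps 1–4, fix a mixing index $k$ and drop it from $g,F,w,R,U,S,\alpha$. Set
$$
h=\eta_k,\qquad r=r_{k+1},\qquad s=w\Big(\frac Fr-1\Big),\qquad D=x_{k+1}-x_k,
$$
$$
\omega=m\max_{k-m\le j\le k}(\eta_jL+\eta w_j)\le\frac{5\gamma_0}{2M^2\kappa}.
$$

**Step 1: the window.** If $F<r$, then (2.2) and (B.1) give
$$
-s\le2L\,\frac{(F-F^*)(r_0-F)}{Fr_0}\le\frac L2\Big(\frac{r_0}{F^*}-1\Big)^2\le\frac\mu8 .
$$
Also $hs\le hwF/r=\eta w$. So in all cases
$$
s\ge-\frac\mu8,\qquad L+s\le\frac87\kappa(\mu+s),\qquad h(\mu+s)\le\omega. \tag{B.2}
$$

Since $q>m$, the points $x_{k-m},\dots,x_k$ are joined by plain steps. By (A.1) and the energy update, for $k-m\le j\le k$ the ratios $F_j/F$, $w_j/w$, $r_j/r$ and $\eta_j/h$ are $1+O(\omega)$, and $R_j=R+O(\omega\|R\|)$. Since $wF/r+w=s+2w\le s+2L$, (3.2) gives
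$$
\sigma_j=s+O\big(\omega(L+s)\big),\qquad k-m<j\le k.
$$
Summing (3.1), we find that the $i$-th columns of $U$ and $S$ are
$$
U^{(i)}=-ih\Big[(\bar H_i+sI)R+O\big(\omega(L+s)\|R\|\big)\Big],\qquad S^{(i)}=i\big[R+O(\omega\|R\|)\big], \tag{B.3}
$$
where $\bar H_i$ is the average of $H_{k-i+1},\dots,H_k$. For small $\gamma_0$, (B.2) and (B.3) imply
$$
\|U^{(i)}\|\ge0.9\,ih(\mu+s)\|R\|,\qquad\|S^{(i)}\|\le1.1\,i\|R\|. \tag{B.4}
$$

**Step 2: the coefficients.** We use only two properties of $\alpha$:
$$
\|\alpha\|\,\|U\|_F\le M\|R\|,\qquad \|R-U\alpha\|^2\le\|R\|^2-\frac{\|U^\top R\|^2}{2\|U\|_F^2}. \tag{B.5}
$$
The first is the Cauchy–Schwarz inequality when $m=1$ and $\theta=0$. When $\theta>0$ it follows by comparing $\alpha$ with $0$ in the least-squares problem. The second, an analogue of the Cauchy decrease in trust-region methods, follows by comparing $\alpha$ with $U^\top R/(2\|U\|_F^2)$.

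Since $\|R\|=h\|g\|$, (B.2), (B.4) and (B.5) give
$$
\|D\|\le\|S\|_F\|\alpha\|+\|R\|\le\Big(\frac{11}9M+\omega\Big)\frac{\|g\|}{\mu+s}\le\frac{2M\|g\|}{\mu+s}. \tag{B.6}
$$

**Step 3: the energy bounds any increase.** We claim that
$$
F_{k+1}\le F+5M^2\kappa r. \tag{B.7}
$$
Suppose first that $F\le2r$. By (2.2), the function $\sqrt{f+c}$ is $\sqrt{L/2}$-Lipschitz and $\|g\|\le\sqrt{2L}\,F$. Using (B.6) and $\mu+s\ge7\mu/8$, we get
$$
F_{k+1}-F\le\tfrac{16}7M\kappa F\le5M\kappa r.
$$

Suppose next that $F>2r$. Then $s\ge wF/(2r)=\|g\|^2/(4Fr)$, and so $(\mu+s)^2\ge4\mu s\ge\mu\|g\|^2/(Fr)$. By (B.6),
$$
f_{k+1}-f_k\le\|g\|\|D\|+\frac L2\|D\|^2\le8MFr+2M^2\kappa Fr\le10M^2\kappa Fr.
$$
Now (B.7) follows from the concavity inequality
$$
F_{k+1}-F\le\frac{f_{k+1}-f_k}{2F}. \tag{B.8}
$$

**Step 4: descent when the energy is low.** We claim that
$$
F-F^*\ge200M\kappa r\quad\Longrightarrow\quad F_{k+1}\le F-r/5. \tag{B.9}
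$$
Under this hypothesis $F>2r$, and (2.2) gives $s\ge wF/(2r)\ge100ML$. For small $\gamma_0$, (B.3) becomes
$$
U^{(i)}=-ihs(R+p_i),\qquad S^{(i)}=i(R+p_i'),\qquad\|p_i\|\le\frac{\|R\|}{90M},\qquad\|p_i'\|\le\frac{\|R\|}{900M}.
$$
Thus $E=U+hsS$ satisfies $\|E\|_F\le\|U\|_F/(80M)$, and (B.5) gives $\|E\alpha\|\le\|R\|/80$.

The sine of the angle between each column of $U$ and $-R$ is at most $1/90$. Hence $\|U^\top R\|^2\ge(1-90^{-2})\|U\|_F^2\|R\|^2$, and (B.5) gives $\|R-U\alpha\|\le0.71\|R\|$. By the definition of $D$,
$$
hsD=R-(1-\beta hs)(R-U\alpha)-E\alpha .
$$
Since $0\le\beta hs\le1$ and $R=-hg$, we conclude that $\|sD+g\|\le\frac34\|g\|$. Therefore
$$
f_{k+1}-f_k\le-\frac{\|g\|^2}{4s}+\frac{49L}{32}\frac{\|g\|^2}{s^2}\le-\frac{\|g\|^2}{5s}\le-\frac25Fr,
$$
where the last inequality uses $s\le wF/r=\|g\|^2/(2Fr)$. Now (B.8) proves (B.9).

**Step 5: the invariant.** Let $z_k=(F_k-F^*)/r_k$ and $\Lambda=205M^2\kappa$. We have $r_k/r_{k+1}\le1+\eta L$. A plain step does not increase $F$, so it gives $z_{k+1}\le(1+\eta L)z_k$. By (B.7) and (B.9), a mixing step gives
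$$
z_{k+1}\le\max\{\Lambda,\ (1+\eta L)z_k-1/5\}.
$$
If $\gamma_0\le1/2050$, then
$$
(1+\eta L)^q\Lambda\le(1+2q\eta L)\Lambda\le\Lambda+1/5.
$$
So $z_{lq+1}\le\Lambda$ implies $z_k\le\Lambda+1/5$ for $lq<k\le(l+1)q$, and also $z_{(l+1)q+1}\le\Lambda$. Since $z_0\le1$ and $z_1\le2$, induction proves (3.6).

**Step 6: convergence.** If $r_k\to0$, then $F_k\to F^*$ by (3.6). Otherwise $\prod_k(1+\eta w_k)<\infty$, so $w_k\to0$, and $F_k\to F^*$ by (2.2). In both cases $x_k\to x^*$.

Finally, suppose that $f_k-f^*\ge\varepsilon(F^*)^2$ for all $k\le N$. For these $k$ we have $w_k\ge\mu\varepsilon/2$ and $F_k-F^*\ge\varepsilon F^*/3$. By (3.6) and (B.1),
$$
\Big(1+\frac{\eta\mu\varepsilon}2\Big)^N\le\frac{r_0}{r_N}\le\frac{927M^2\kappa}\varepsilon .
$$
Since $\log(1+t)\ge t/2$ on $[0,1]$, (3.7) follows. ∎

## Appendix C. Proof of Theorem 3.3

Let $A=\nabla^2f(x^*)$. Since $x_k\to x^*$, we may take $H_j\to A$. We keep the notation of Appendix B and let $k\to\infty$ through the mixing indices.

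**The limiting energy is positive.** Suppose that $r^*=0$. Then $h\to0$ and $\omega\to0$, and $s\ge0$ for large $k$. Moreover $s\le2L(F-F^*)/r$ is bounded, by (2.2) and (3.6). With $B=A+sI$ and $\iota=(1,2,\dots,m)^\top$, (B.3) reads
$$
U=-h\big[BR\,\iota^\top+o(\|R\|)\big],\qquad S=R\,\iota^\top+o(\|R\|).
$$
By (B.4) and (B.5), $h\|\alpha\|$ is bounded. So $t=-h\,\iota^\top\alpha$ is bounded, and
$$
U\alpha=tBR+o(\|R\|),\qquad D=-tg+o(\|g\|).
$$

Let $\tau=\langle g,Bg\rangle/\|Bg\|^2\ge1/(L+s)$. Dividing the second inequality of (B.5) by $\langle R,BR\rangle$, we obtain
$$
2t-t^2/\tau\ge\tau/2-o(1).
$$
By Cauchy–Schwarz, $\langle g,Ag\rangle\le\langle g,Bg\rangle\le\|g\|^2/\tau$. Taylor's formula now gives
$$
f_{k+1}-f_k\le-\Big(t-\frac{t^2}{2\tau}-o(1)\Big)\|g\|^2\le-\Big(\frac\tau4-o(1)\Big)\|g\|^2 .
$$
Since $\tau$ is bounded below and plain steps do not increase $f$, the gap $f_j-f^*$ decays geometrically. By (2.2), $\sum_jw_j<\infty$. Hence $r^*>0$, a contradiction.

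**The rate.** We now know that $\eta_j\to\eta^*>0$, so $\sigma_j\to0$ and $\alpha$ is bounded. By (3.1), within the window,
$$
R_j=(I-\eta^*A)R_{j-1}+o(\|R\|),\qquad\text{and hence}\qquad U=-\eta^*AS+o(\|R\|). \tag{C.1}
$$
By (B.6), $g_{k+1}=g+AD+o(\|g\|)$. Therefore
$$
-\eta^*g_{k+1}=(I-\beta\eta^*A)(R-U\alpha)+o(\|R\|),
$$
which proves (3.8).

If $m=1$ and $\theta=0$, then (C.1) gives
$$
\|R-U\alpha\|=\min_{t}\|R_{k-1}-t(R_{k-1}-R_k)\|\le\Big(\frac{\kappa_*-1}{\kappa_*+1}+o(1)\Big)\|R_{k-1}\|.
$$
Plain steps do not increase the gradient norm, so the first case of (3.9) follows.

In general, (C.1) gives $U^{(i)}=-P_iR+o(\|R\|)$ with $P_i=(I-\eta^*A)^{-i}-I$. As $m\eta^*L\le1/2$, we have $i\eta^*A\preceq P_i\preceq2i\eta^*A$. So $P_i$ has condition number at most $2\kappa_*$, and
$$
\langle R,P_iR\rangle^2\ge\frac{\|R\|^2\|P_iR\|^2}{2\kappa_*}.
$$
Summing over $i$ and using (B.5), we get $\delta_k^2\le1-1/(4\kappa_*)+o(1)$. With (3.8), this proves the second case. ∎

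## Appendix D. Proof of Theorem 4.1

Since $\kappa\ge6$, we have $\varphi_a'(x)=\mu(x+a)$ for $x\ge a/5$. Parts 1 and 2 use the following observation and its mirror image.

Suppose that a cycle starts in $[a/2,2a]$ and that all effective step sizes are at most $1/(8q\mu)$. Its plain steps together multiply $x+a$ by a factor in $[7/8,1]$, so the cycle stays in $[a/4,2a]$. If its mixing step satisfies
$$
|x_{k+1}+a|\le(x_k+a)/6, \tag{D.1}
$$
then the next cycle starts in $[-2a,-a/2]$.

**Part 1.** On such a cycle, $U_k=-\eta\mu S_k$ and $U_k\alpha^k=R_k/(1+\theta)$. Hence
$$
x_{k+1}+a=\frac\theta{1+\theta}(1-\beta\eta\mu)(x_k+a).
$$
So (D.1) holds, and the claim follows by induction.

**Part 2.** We have $\varphi_a(a)\le2\mu a^2=64\varepsilon$. Thus (3.4) holds and $\eta_j\le3\eta/2\le1/(8q\mu)$. On $a/4\le|x|\le2a$ we have
$$
\varphi_a\ge\varepsilon,\qquad w\le144\mu\varepsilon,\qquad F\le2.
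$$
While the iterates remain in this set, $r_k\ge e^{-144\eta\mu\varepsilon k}$, which is at least $2880\varepsilon$ in the stated range of $k$. At mixing indices in this range, (3.2) gives $|\sigma_k|\le\mu/10$. For $x_k>0$, (3.3) gives
$$
x_{k+1}+a=\frac{\sigma_k}{\mu+\sigma_k}(x_k+a).
$$
So (D.1) holds, and the claim follows by induction.

**Part 3.** Put $y_l=x_{lq}$. Here $o(1)$ refers to $(\eta,\theta,1/c)\to0$ and is uniform in $l$. While the iterates lie in $[-2a,2a]$, we have $w_j=o(1)$, $R_j=o(1)$ and
$$
\frac{\eta_j}{\eta_{j-1}}=\frac{F_{j-1}}{F_j(1+\eta w_j)}=1+o(1).
$$
In one dimension, $\alpha^k=U_k^\top R_k/((1+\theta)\|U_k\|^2)$.

The first window consists of plain steps, with $H_j=\mu$ and $\sigma_j=o(1)$. By (3.1), $U_q=-\eta_q\mu(1+o(1))S_q$ entrywise. Thus $y_1=a/4+o(1)$ and $y_2=-a+o(1)$.

For $k=lq$ with $l\ge2$, the window consists of $y_{l-1}$ and of $m$ points equal to $y_l+o(1)$. Hence
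$$
S_k=(0,\dots,0,\ y_l-y_{l-1})+o(1),\qquad \frac{U_k}{\eta_k}=-\big(0,\dots,0,\ \varphi_a'(y_l)-\varphi_a'(y_{l-1})\big)+o(1).
$$
If $|y_l-y_{l-1}|\ge a/2$, it follows that $y_{l+1}=T(y_{l-1},y_l)+o(1)$, where $T(y,y')$ is the zero of the secant of $\varphi_a'$ through $y$ and $y'$.

For $y\in[a/5,3a/10]$,
$$
T(y,-a)=-a\,\frac{a-y}{3a+y}\in\Big[-\frac a4,-\frac{7a}{33}\Big].
$$
Choose $d\in(0,a/10)$ so small that $T$ maps $Q=[a/5,3a/10]\times[-a-d,-a+d]$ into the interior of $[-3a/10,-a/5]$.

If $(y_{l-1},y_l)\in Q$ and the $o(1)$ terms are small enough, then $y_{l+1}\in[-3a/10,-a/5]$. Both $y_l$ and $y_{l+1}$ then lie on the left affine branch of $\varphi_a'$, so $T(y_l,y_{l+1})=a$ and $(y_{l+1},y_{l+2})\in-Q$. Since $(y_1,y_2)\in Q$, symmetry and induction finish the proof. ∎

## Appendix E. Proof of Theorem 4.2

We first reduce all three parts to one dimension. Given $f\in\mathcal F_{\mu,L}$ on $\mathbb R$, let $u=n^{-1/2}(1,\dots,1)^\top$ and
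$$
\tilde f(x)=f(\langle u,x\rangle)+\tfrac L2\|x-\langle u,x\rangle u\|^2 .
$$
Then $\tilde f\in\mathcal F_{\mu,L}$ on $\mathbb R^n$. Started on the line $\mathbb Ru$, the element-wise method for $\tilde f$ stays on that line, with all energies equal. There it coincides with Algorithm 1 for $f$, except that the energy update is
$$
r_{k+1}=\frac{r_k}{1+\eta w_k/n}.
$$
We study this scalar iteration, with $n=1$ in parts 1 and 2. Formula (3.3) still holds, and Appendix A gives
$$
\sigma_k=\frac{w_kF_k}{nr_k}-b_k, \tag{E.1}
$$
with the same bounds on $b_k$.

**Lemma E.1.** *Suppose that $\eta_jL\le3/8$ for all $j$ and that a cycle starts at index $p$. Suppose that $w\ge\underline w>0$ and $F\ge6nr_p$ on $[x_p-\Delta,x_p+\Delta]$, where*
$$
\Delta=nr_p\sqrt{2/\underline w}\,\Big(3+\frac{2n}{q\eta\underline w}\Big).
$$
*Then the run stalls.*

*Proof.* Let $k\ge p$, with $x_p,\dots,x_k$ in the interval. A plain step from $x_k$ has length $n(r_k-r_{k+1})\sqrt{2/w_k}$. At a mixing step, (E.1) gives $\sigma_k\ge w_kF_k/(2nr_k)$, so by (3.3) its length is at most $2nr_k\sqrt{2/w_k}$.

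Between consecutive mixing indices the energy is divided by at least $1+q\eta\underline w/n$. Summing, the path from $x_p$ to $x_{k+1}$ has length at most $\Delta$. By induction the iterates stay in the interval and converge to a point of it, where $w>0$. ∎

### Proof of part 1

We drain the energy along an unstable oscillation and then let the iterate jump onto a steep wall.

Rescale $x$ so that $\mu=1$ and $L=\kappa$. Since $\kappa\ge2C_0$, we may take $\kappa$ large. Here $o(1)$ refers to $\kappa\to\infty$, uniformly in $q$ and $\eta$. Let $a=\kappa^{-1/2}$ and $c=1$. Let $f$ be the even $C^1$ function with $f(0)=0$ and
$$
f''=9\ \text{ on }(0,a),\qquad f''=1\ \text{ on }(a,2a),\qquad f''=\kappa\ \text{ on }(2a,\infty).
$$
Let $I=[a-a^2,a+a^2]$. Every $x_0\in I$ satisfies (3.4), so $\eta_jL\le3\eta L/2\le3/8$.

*The energy.* If a cycle starts in $\pm I$, its plain steps move the iterate by at most $q\cdot\frac32\eta\cdot10a\le7.5a^3<a^2$. Throughout the cycle,
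$$
w=\frac{81}{2\kappa}\big(1+O(a)\big),\qquad F=1+O(a^2).
$$
Let $N$ be the least integer with $81Nq\eta/(2\kappa)\ge\log(\kappa/1000)$. Suppose that $l\le N$ and that cycles $1,\dots,l$ start in $\pm I$. Since $a\log\kappa\to0$,
$$
\log r_{lq}=-\frac{81\,lq\eta}{2\kappa}+o(1).
$$
Thus $r_{lq}\ge(1000-o(1))/\kappa$, and (3.2) gives $|\sigma_{lq}|\le1/10$. If $l=N$, we also have $r_{Nq}\le1001/\kappa$.

*The mixing step.* The denominator in (3.3) is then at least $0.9$, so $x_{lq+1}$ depends continuously on $x_0$. Two starting points of cycle $l$ matter, together with their mirror images.

- If it starts at $a-a^2$, then $H_{lq}=9$ and $g_{lq}=9x_{lq}$. Hence $|x_{lq+1}|\le a/2$.
- If it starts at $a+a^2$, then $H_{lq}=1$ and $g_{lq}\ge9a$. Hence $x_{lq+1}\le a+a^2-9a/1.1\le-7a$.

By the intermediate value theorem and induction, there are compact intervals $I=J_1\supset\dots\supset J_N$ such that the map from $x_0$ to the starting point of cycle $l$ sends $J_l$ onto $(-1)^{l-1}I$. Choose $x_0\in J_N$ for which cycle $N$ starts at $\pm(a+a^2)$. With $p=Nq+1$, we get $|x_p|\ge7a$ and $r_p\le1001/\kappa$.

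*The stall.* For $|x|\ge3a$ we have $f'(x)^2\ge\kappa$ and
$$
F^2\le1+f(2a)+\frac{f'(x)^2}{2\kappa}\le2+\frac{f'(x)^2}{2\kappa}.
$$
So $w\ge\kappa/5$ there. Also $F\ge1\ge6r_p$. With $\underline w=\kappa/5$,
$$
\Delta\le\frac{1001\sqrt{10}\,a}{\kappa}\Big(3+\frac{10}{q\eta L}\Big)\le\frac{37000\,a}{C_0}\le4a
$$
once $C_0\ge10^4$. Lemma E.1 applies. ∎

### Proof of parts 2 and 3

We steer the iterate to a point where a negative shift cancels the curvature.

Take $c=1$ and the reference function $\psi(x)=Lx^2/4$. Choose $x_0=\xi_0>0$ with $\psi(\xi_0)=\rho$. For distinct nonzero points $\xi_0,\dots,\xi_J$, put $e_j=\psi(\xi_j)$ and
$$
s_j=\frac L2\,\frac{e_j}{1+e_j}\Big(\frac1n\sqrt{\frac{1+e_j}{1+\rho}}-1\Big),\qquad \nu_j=\frac{\psi'(\xi_j)}{\xi_j-\xi_{j+1}}-s_j\quad(j<J).
$$
We first show that the conclusion holds whenever
$$
\nu_0,\dots,\nu_{J-1}\in[\mu,L]\qquad\text{and}\qquad s_J<-\mu. \tag{E.2}
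$$

Let $\chi$ be the even $C^1$ function with $\chi(0)=0$ whose second derivative equals $1$ on $(0,d)\cup(5d,6d)$, $-1/2$ on $(d,5d)$, and $0$ beyond $6d$. It is supported in $[-6d,6d]$. With a free parameter $\nu_J\in[\mu,L]$, define
$$
f(x)=\psi(x)+\sum_{j=0}^J(\nu_j-L/2)\,\chi(x-\xi_j).
$$
Take $d$ so small that the supports are disjoint and avoid $0$. Then $f\in\mathcal F_{\mu,L}$ and $f^*=0$. Moreover $f,f'$ agree with $\psi,\psi'$ at each $\xi_j$, and $f''=\nu_j$ near $\xi_j$.

Let $\eta\to0$. The following limits are uniform in $\nu_J$. During the first $J+1$ cycles, $r_k\to r_0$. If cycle $j+1$ starts at $\xi_j+o(1)$, it stays at $\xi_j+o(1)$. At its mixing index we then have $H_k=\nu_j$ and, by (E.1), $\sigma_k=s_j+o(1)$. For $j<J$, (3.3) gives $x_{k+1}=\xi_{j+1}+o(1)$. By induction, cycle $J+1$ lies at $\xi_J+o(1)$.

Fix a small $\eta$ and let $k=(J+1)q$. The denominator $\nu_J+\sigma_k$ in (3.3) is continuous in $\nu_J$. It is negative at $\nu_J=\mu$ by (E.2), and positive at $\nu_J=L$ because $s_J\ge-L/2$. It therefore takes arbitrarily small nonzero values, while $g_k$ stays away from zero. So $|x_{k+1}|$ can be made arbitrarily large. Outside a fixed bounded set we have $f=\psi$, $w\ge L/4$ and $F\ge6nr_0$. The radius $\Delta$ is bounded independently of $\nu_J$, so Lemma E.1 shows that the run stalls.

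It remains to arrange (E.2).

*Part 2 ($n=1$).* Take $J=1$ and $\xi_1=\xi_0/2$. Then $s_0=0$, $\nu_0=L$, and
$$
-s_1=\frac L2\,\frac\rho{4+\rho}\Big(1-\sqrt{\frac{1+\rho/4}{1+\rho}}\Big).
$$
This is increasing in $\rho$, and is at least $3L\rho^2/160$ when $\rho\le1$. Evaluating at $\rho=8/\sqrt\kappa\le1$ shows that $-s_1\ge1.2\mu$ for all $\rho\ge8/\sqrt\kappa$.

*Part 3 ($n\ge2$).* Take $\xi_j=(-2)^j\xi_0$, and let $J$ be the first index with $e_J\ge1/4$. Either $J=0$ or all $e_j<1$, so $(1+e_j)/(1+\rho)\le2$ for $j\le J$. The last factor in $s_j$ therefore lies in $[-1,-1/4]$. Hence $\nu_j=L/6-s_j\in[L/6,2L/3]$ for $j<J$, and $s_J\le-L/40<-\mu$. ∎
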